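# Efficient PAC Learning of Implication Theories Takes Quadratically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A theory with $m$ implications over $n$ attributes can be PAC learned in polynomial time with $O(m^2n)$ membership queries: one runs the exact algorithm of Angluin, Frazier and Pitt with sampling in place of equivalence queries. We show that this is essentially optimal. If Module-LWE is subexponentially hard, then for every $\eta>0$ and $m^\eta\le n\le m$, every polynomial-time PAC learner needs $m^{2-\eta}n$ queries. This holds even if the learner receives polynomially many labelled examples for free, asks implication and closure queries, and outputs an arbitrary circuit. The bound extends to exact learning with arbitrary equivalence queries and to frequency-aware strong approximation of implication bases. Assuming also subexponentially secure indistinguishability obfuscation, we show that strong Horn approximation under the uniform distribution needs $m^{2-\eta}$ queries, even with at most $m^\eta$ attributes.

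*Keywords:* Attribute Exploration, Formal Concept Analysis, Horn Formulas, Lower Bounds, PAC Learning, Query Learning

## 1. Introduction

Many applications of formal concept analysis call for a basis of the implications valid in a context. Babin [1] recently proved that the canonical basis cannot be computed in output-polynomial time unless P = NP, which makes approximate computation all the more relevant. When the context is known only to an expert, the main cost of the computation is the number of questions asked.

The standard efficient method starts from the algorithm Horn1 of Angluin, Frazier and Pitt [2]. It identifies a theory with $m$ implications over $n$ attributes using $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. Replacing equivalence queries by sampling [3] gives a probably approximately correct (PAC) algorithm. Replacing membership queries by implication queries then gives a PAC form of attribute exploration [4].

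Yarullin and Obiedkov [5] improved the sampling step and obtained the bound
$$O\Big(m^2n^2+\frac{mn^2}{\epsilon}\log\frac{mn}{\delta}\Big)$$
on the number of implication queries. They found that their algorithm still often asks far more questions than classical exploration, and they proposed extending it to other distributions, notably a frequency-aware one.

After their improvement, the cost of sampling is nearly linear in $m$. The remaining quadratic term is inherited from the exact learner, and it has no statistical justification. There are at most $4^{mn}$ targets, so $O((mn+\log(1/\delta))/\epsilon)$ labelled examples determine a good hypothesis with no queries at all [6]. One might therefore expect an algorithm designed directly for approximation to avoid this term.

We prove that no efficient algorithm avoids it. Under a lattice assumption, polynomial-time PAC learning takes $m^{2-\eta}n$ queries, however many random examples are used and however the hypothesis is represented (Theorem 1). For $m^\eta\le n\le m$, the simulation of Horn1 thus has the optimal exponents of both $m$ and $n$. We also prove quadratic lower bounds for two problems formulated in [5]: frequency-aware strong approximation (Theorem 2) and, under an additional assumption, strong approximation under the uniform distribution (Theorem 3). Some assumption is unavoidable, since a consistent set of $m$ implications can be found in polynomial time if P = NP.

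The closest earlier query lower bounds are those of Arias *et al.* [7]. They are of order $m^2$ for $m<n$ and $mn$ for larger $m$, and they concern exact learners with Horn hypotheses of restricted size. Learning DNF from random examples alone is hard under several assumptions [8, 9], including subexponential LWE [10]. Angluin and Kharitonov [11] used signatures to make membership queries useless for DNF. For Horn formulas, queries are provably useful, so a lower bound must measure how much each query helps. Polynomial gaps between efficient and unrestricted learning have been obtained for specially constructed classes [12, 13]; ours concerns the class of all Horn formulas.

We borrow the use of signatures from [11], the encoding of local tests by conjunctions from [8, 9], and locally consistent families from [14]. Lemma 1(a) is close in spirit to the combinatorial gap theorem of [15]. Guessing a short witness and checking it locally is reminiscent of [16].

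Section 2 fixes the model and the assumptions. Section 3 constructs the hard theories, and Section 4 proves the main lower bound. Section 5 treats strong approximations, and Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Contexts and Implications

We use the standard notation of [17]. For a context $\mathbb K$ with attribute set $M$ and for $A\subseteq M$, the set $A'$ consists of the objects having all attributes in $A$. The *closure* $A''$ consists of the attributes common to these objects. An implication $A\to B$ is *valid* if $B\subseteq A''$.

A set $X$ is a *model* of an implication set $\mathcal L$ if $A\subseteq X$ entails $B\subseteq X$ for every $A\to B$ in $\mathcal L$. The least model containing $A$ is denoted by $\mathcal L(A)$. We call $\mathcal L$ a *basis* of $\mathbb K$ if $\mathcal L(A)=A''$ for all $A$. A *target of size $(m,n)$* is a context with $n$ attributes that has a basis of at most $m$ implications. Every $\mathcal L$ is a basis of the context whose object intents are all the models of $\mathcal L$.

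### 2.2. Oracles and Learners

We consider three kinds of *queries*.

- A *membership query* asks whether $A=A''$.
- An *implication query* asks whether $A\to B$ is valid. If it is not, an object intent refuting it is returned.
- A *closure query* asks for $A''$.

In all our targets, every closed set is an object intent. We may therefore return $A''$ as the counterexample to an implication query, and one closure query answers a query of any kind.

The *sampling oracle* draws $A$ from an unknown distribution $\mathcal D$ and tells whether $A$ is closed. Calls to it are not counted as queries. A *PAC learner* is given $m$ and $n$. For every target of size $(m,n)$ and every $\mathcal D$, it must output, with probability at least $1-\delta$, a circuit that decides closedness with error at most $\epsilon$ under $\mathcal D$.

Following [4, 5], an implication set $\mathcal H$ is an *$\epsilon$-strong approximation* under $\mathcal D$ if $\Pr_{\mathcal D}(\mathcal H(A)\ne A'')\le\epsilon$. Two distributions are of particular interest: the uniform one, and the *frequency distribution*, in which $\Pr(A)$ is proportional to $|A'|$.

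Throughout, $\epsilon$ and $\delta$ are constants, polynomial time means polynomial in $m$ and $n$, and queries are counted in the worst case.

### 2.3. Cryptographic Assumptions

Let $d$ range over powers of two, and put $\rho=\lceil d/\log_2 d\rceil$. A nonuniform family of classical circuits is *feasible* if its size is $d^{O(d)}$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $d^{-\omega(d)}$. Two experiments are *indistinguishable* if every feasible test has negligible advantage in telling them apart. We always take $d$ large, and we ignore the negligible errors caused by sampling with finitely many coin tosses.

Let $q\equiv1\pmod{2d}$ be a prime with $d^{20}\le q\le d^{O(1)}$. Linnik's theorem, applied to the modulus $2d^{c}$, provides such primes above any fixed power $d^c$. Put $R=\mathbb F_q[X]/(X^d+1)$.

Evaluation at the roots of $X^d+1$ identifies the ring $R$ with $\mathbb F_q^d$. We denote its coordinates by subscripts $p\in[d]$. For $a,s\in R^\rho$ we then have $a_p,s_p\in\mathbb F_q^\rho$ and $\langle a,s\rangle_p=\langle a_p,s_p\rangle$.

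Let $\chi$ be the distribution on $R$ whose polynomial coefficients are independent discrete Gaussians of width $d^2$, conditioned to lie in $[-d^3,d^3]$. The *LWE oracle* for $s\in R^\rho$ returns pairs $(a,\langle a,s\rangle+e)$ with $a$ uniform and $e\sim\chi$.

**Assumption 1.** For every such sequence $q=q(d)$, the LWE oracle for a uniformly random $s$ is indistinguishable from an oracle returning uniform pairs.

This is the Module-LWE problem [18] in dimension $D=\rho d$ with polynomial modulus. Security $2^{D^{0.51}}$ would suffice, whereas the known classical attacks for such parameters take time $2^{\Omega(D)}$; see [19].

Let $E\subseteq R$ be the set of polynomials with coefficients in $[-d^6,d^6]$. It contains every sum of at most $d^3$ errors drawn from $\chi$. We have
$$|E|\le d^{7d},\qquad\text{and we put}\qquad \theta=(2/q)^d\,|E|.$$

The map that produces $2\rho$ LWE samples from its random choices has a sparse image. Under Assumption 1, it is therefore a subexponentially secure one-way function. One-way functions yield stateless, strongly unforgeable signatures [20; 21, Section 6.5.2]. After a polynomial rescaling of the security parameter, we obtain a scheme that runs in time $\mathrm{poly}(d)$ and has the following property: a feasible adversary with a signing oracle has negligible probability of producing a valid message–signature pair that the oracle did not return.

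Only Section 5.2 uses the next assumption. A construction from other subexponential assumptions is given in [22].

**Assumption 2.** Subexponentially secure indistinguishability obfuscation exists. In our terms, circuits of size $\mathrm{poly}(d)$ can be efficiently transformed into equivalent circuits of size $\mathrm{poly}(d)$, so that the results for any two equivalent circuits of equal size are indistinguishable.

## 3. A Family of Hard Theories

The attributes will form about $n$ blocks, each with about $m$ secret keys. Every non-closed example secretly belongs to one key. Within a block, a learner gains nothing about a key until it combines two of that key's examples in one query. For a given key, a query does so with probability about $m^{-2}$.

The theory has two parts. The public implications restrict the form a query can take. The hidden implications recognize the examples belonging to each key.

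### 3.1. The Public Implications

Fix a constant $c$ and a circuit $C$ with $\mathrm{poly}(d)$ gates, each a binary operation on $\mathbb F_q$. On an input $w\in\mathbb F_q^{\rho^c}$, the circuit computes a validity bit and the coordinates of a pair $(a,b)\in R^\rho\times R$. We specify $C$ in Sections 4 and 5.2.

We define a system of constraints over $\mathbb F_q$. Its set of variables $V$ consists of the points of the grid $\Gamma=[2\rho]^c$ and the gates of $C$. The subgrid $[\rho]^c$ carries the input $w$. The constraints are as follows:

- on each axis-parallel line of $\Gamma$, the values form a polynomial of degree less than $\rho$;
- each gate is computed correctly;
- the validity bit is 1.

Each constraint involves at most $2\rho$ variables. By interpolation, the *solutions* $z\in\mathbb F_q^V$ correspond bijectively to the valid inputs $w$. Let $A_p\subseteq V$ be the set of $\rho+1$ variables carrying $(a_p,b_p)$.

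Put
$$r=\rho+2,\qquad K=2^{c+2}r,\qquad k=2K+2\rho .$$
Let $\Lambda$ be the set of all partial assignments to at most $k$ variables. Then $|\Lambda|\le(q|V|+1)^k=2^{O(d)}$.

A family $U\subseteq\Lambda$ is *consistent* if no member violates a constraint, every restriction of a member is a member, and every member with fewer than $k$ variables extends within $U$ to any further variable. The empty family is consistent. So is the family $U(z)$ of all restrictions in $\Lambda$ of a solution $z$.

The complements of the consistent families are exactly the models of the following *public implications* over $\Lambda$:

1. $\varnothing\to\{\alpha:\alpha\text{ violates a constraint}\}$;
2. $\{\alpha\}\to\{\beta:\beta\text{ extends }\alpha\}$, for every $\alpha$;
3. $\{\alpha\cup\{v\mapsto x\}:x\in\mathbb F_q\}\to\{\alpha\}$, for every $\alpha$ with fewer than $k$ variables and every $v$ outside its domain.

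Both the number of these implications and $|\Lambda|$ are at most $L:=(|V|+2)|\Lambda|=2^{O(d)}$.

Let $U_I$ denote the set of members of $U$ with domain $I$. For a consistent $U$ and $I\subseteq J$ with $|J|\le k$, restriction maps $U_J$ onto $U_I$. We call a nonempty consistent family *narrow* if there is a set $I$ such that
$$|I|\le K,\qquad |U_I|<r,\qquad |U_{I\cup\{v\}}|=|U_I|\ \text{ for all }v\in V. \tag{1}$$
Otherwise we call it *wide*.

**Lemma 1.** *(a) If $U$ is narrow, one can feasibly compute a nonempty set $Z(U)$ of fewer than $r$ solutions such that $U_J=\{z|_J:z\in Z(U)\}$ whenever $|J|\le K+2\rho$.*

*(b) If $U$ is wide and $I$ consists of $K$ independent uniform points of $\Gamma$, then $\Pr(|U_I|<r)\le\exp(-r)$.*

*Proof.* (a) Take the first $I$ satisfying (1). Each $\alpha\in U_I$ has exactly one extension in $U_{I\cup\{v\}}$; let $z_\alpha(v)$ be its value at $v$. If $|J|\le K+2\rho$, then $|I\cup J|\le k$. Thus $\alpha$ has an extension in $U_{I\cup J}$, and every such extension agrees with $z_\alpha$. Since $U_{I\cup J}$ restricts onto $U_J$, we get $U_J=\{z_\alpha|_J:\alpha\in U_I\}$. Taking for $J$ the variables of each constraint in turn shows that every $z_\alpha$ is a solution.

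(b) Draw the points one at a time. Suppose that the current set $I$ has $|U_I|<r$, and let
$$Y=\{v\in V:|U_{I\cup\{v\}}|=|U_I|\}.$$
Since $U$ is wide, $Y\ne V$.

Suppose that a constraint on a set $J$ determines a variable $v\in J$ from the variables in $J\cap Y$. Any two extensions of the same $\alpha\in U_I$ in $U_{I\cup J}$ agree on $J\cap Y$, and hence at $v$. Therefore $v\in Y$.

Applied to the gates, this shows that $\Gamma\not\subseteq Y$. Applied to the lines, it shows that $\Gamma\setminus Y$ meets each axis-parallel line either in no point or in more than $\rho$ points. A nonempty set with this property has at least $\rho^c$ points, by induction on $c$: one line through it provides $\rho$ parallel hyperplanes that all meet it.

So, as long as $|U_I|<r$, the next point increases $|U_I|$ with probability at least $2^{-c}$. A binomial variable with mean $2^{-c}K=4r$ is smaller than $r$ with probability at most $\exp(-9r/8)$. □

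### 3.2. The Hidden Implications

A *key* $\kappa$ consists of a *secret* $s\in R^\rho$ and a *mask* $(I_p,h_p)_{p\in[d]}$. In a random key, $s$ is uniform, and the following choices are made independently of $s$ and independently for each $p$. The set $I_p$ consists of $K$ independent uniform points of $\Gamma$. The function $h_p:\mathbb F_q^{I_p}\to\mathbb F_q$ has uniform, $r$-wise independent values. For instance, take a random polynomial of degree less than $r$ over $\mathbb F_{q^K}$, followed by a fixed linear map onto $\mathbb F_q$.

Put $J_p=A_p\cup I_p$. For an assignment $\alpha$ to $J_p$ that gives $A_p$ the values $(a_p,b_p)$, define
$$T_p(\alpha)=b_p+h_p(\alpha|_{I_p})-\langle a_p,s_p\rangle .$$
For a solution $z$, let $h(z)\in R$ and $T(z)\in R$ have coordinates $h_p(z|_{I_p})$ and $T_p(z|_{J_p})$. Thus $T(z)=b+h(z)-\langle a,s\rangle$.

The key *accepts* a nonempty consistent family $U$ *with error* $e\in E$ if $T_p(\alpha)=e_p$ for all $p$ and all $\alpha\in U_{J_p}$. It *accepts* $U$ if it does so with some error in $E$, and it accepts a solution $z$ if $T(z)\in E$. By Lemma 1(a), a narrow $U$ is accepted with error $e$ exactly when $T(z)=e$ for all $z\in Z(U)$.

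We say that a mask *fits* $U$ if, for every $p$, some choice of $s_p$ makes $T_p$ constant on $U_{J_p}$. This is necessary for acceptance, and it can be feasibly tested without the secret.

**Lemma 2.** *(a) A random key accepts a fixed nonempty consistent family with probability at most $\theta$.*

*(b) A random mask fits a fixed wide family with probability at most $\theta$.*

*(c) Given $u$ independent keys, the probability that some nonempty consistent family is accepted by at least $|\Lambda|$ of them is at most $2u\theta$.*

*Proof.* (a) Fix $s$ and the sets $I_p$, and pick one $\alpha_p\in U_{J_p}$ for each $p$. The vector $(T_p(\alpha_p))_p$ is uniform in $R$, and acceptance requires it to lie in $E$.

(b) If $|U_{I_p}|\ge r$, pick $r$ members of $U_{J_p}$ with distinct restrictions to $I_p$. For each of the $q^{\rho+1}$ choices of $s_p$ and of a constant, all $r$ values of $T_p$ equal that constant with probability $q^{-r}$. By Lemma 1(b), coordinate $p$ therefore passes with probability at most $\exp(-r)+1/q\le2/q$. The $d$ coordinates are independent.

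(c) We may assume $2u\theta\le1$. By (a), the probability is at most $2^{|\Lambda|}(u\theta)^{|\Lambda|}\le2u\theta$. □

Now take keys $\kappa_{ij}$ for $i\in[t]$ and $j\in[u]$, and let $M=([t]\times\Lambda)\cup\{\star\}$. For a key $\kappa$ and $e\in E$, put
$$P(\kappa,e)=\bigcup_{p\in[d]}\{\alpha\in\mathbb F_q^{J_p}:T_p(\alpha)\ne e_p\}.$$
The theory $\mathcal L$ consists of the public implications in each *block* $\{i\}\times\Lambda$ and the *hidden implications*
$$\bigcup_{i\in[t]}\{i\}\times P(\kappa_{ij},e)\ \to\ \{\star\}\qquad(j\in[u],\ e\in E). \tag{2}$$
It has at most $tL+u|E|$ implications and at most $tL+1$ attributes.

A *firing query* is a tuple $(U_1,\dots,U_t)$ of consistent families. Its answer is yes if there are $j$ and $e$ such that $\kappa_{ij}$ accepts $U_i$ with error $e$ for every $i$ with $U_i\ne\varnothing$.

Given $C$, one firing query determines any closure $\mathcal L(A)$. Indeed, close $A$ under the public implications, and let $U_i$ be the complement of the result in block $i$. The answer says precisely whether a premise in (2) is contained in the result, and $\star$ occurs in no premise. It thus suffices to consider firing queries.

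## 4. How Many Queries Are Necessary?

### 4.1. A Prediction Experiment

Draw a signing key and a verification key. Let $C$ declare $w$ valid if it is the canonical encoding of a triple $(a,b,\sigma)$ in which $\sigma$ is a valid signature on $(a,b)$, and let $C$ output $(a,b)$. A *plain* solution is obtained by signing a uniformly random pair.

A solution *tagged* with a key $\kappa$ is obtained by making up to $\tau=d^2q^d$ trials. In each trial, we draw $(a,b_0)$ from the LWE oracle for the secret of $\kappa$, choose $b$ uniformly, and sign $(a,b)$ to obtain a solution $z$. The trial succeeds if $b+h(z)=b_0$, in which case $T(z)=b_0-\langle a,s\rangle\in E$. We return the solution of the first successful trial, or a fresh plain solution if there is none.

If the LWE oracle is replaced by a uniform one, each trial succeeds with probability $q^{-d}$, independently of $z$. This has two consequences:

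- With a uniform oracle, the output is distributed as a plain solution, whatever the mask.
- With a uniform oracle, all trials fail with probability at most $\exp(-d^2)$. By Assumption 1, this probability is negligible with the LWE oracle as well.

Draw the $tu$ keys independently. An *example* is a triple $(i,z,y)$ generated as follows. Choose $i\in[t]$, $j\in[u]$ and $y\in\{0,1\}$ uniformly. If $y=0$, let $z$ be plain. If $y=1$, let $z$ be tagged with $\kappa_{ij}$, which we call its *owner*.

**Proposition 1.** *Suppose that Assumption 1 holds, $u\ge2$, and $t,u,N,Q$ are positive and at most $d^{O(d)}$. A feasible algorithm receives $C$ and $N$ training examples, and asks at most $Q$ firing queries. It then receives the first two components of a fresh example $(i^*,z^*,y^*)$. The probability that it guesses $y^*$ is at most*
$$\frac12+\frac{8Q|\Lambda|}{tu(u-1)}+O(\xi),\qquad\text{where }\ \xi=(N+Q)tu\theta+\mathrm{negl}.$$

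*Proof.* We single out two keys and show that the algorithm is unlikely to ask any query whose answer requires their secrets.

*Step 1: bad runs.* Call a run of the learning phase *bad* if one of the following happens:

1. a training solution is not accepted by its owner, or is accepted by a key that is not its owner;
2. some nonempty consistent family is accepted by at least $|\Lambda|$ keys of one block;
3. some query contains a narrow $U_i$ such that $Z(U_i)$ includes a solution outside the training set.

A training solution is independent of all keys but its owner. By Lemma 2(a, c), the first two events have total probability at most $(N+2)tu\theta+\mathrm{negl}$.

For the third event, note that a forger can run the whole experiment with a signing oracle. So, except with negligible probability, every solution in every $Z(U_i)$ was produced by the signer. It remains to exclude the solutions of failed trials.

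Fix one trial, and modify the experiment by declaring this trial failed regardless of its outcome. Its vector $a$ is then uniform and independent of the queries. It occurs among their at most $Qtr$ solutions with probability at most $Qtr\,q^{-\rho d}$. The two experiments agree whenever the trial really fails. Summing over the $N\tau$ trials gives a negligible bound. Hence a run is bad with probability $O(\xi)$.

*Step 2: a simulation without two secrets.* Choose in advance a uniform block $i^*$ and uniform distinct indices $j_1,j_2$, and let the test example use $(i^*,j_1)$. Put $S=\{j_1,j_2\}$. The real learning phase is independent of $(i^*,S)$.

Call the keys $\kappa_{i^*j_1}$ and $\kappa_{i^*j_2}$ *special*, and likewise the training solutions they own. If a special solution occurs repeatedly, its owner is taken from its first special occurrence. Call a query *special* if $U_{i^*}$ is narrow and all members of $Z(U_{i^*})$ are special. For any query, put
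$$W=\{j\in[u]:\kappa_{ij}\text{ accepts }U_i\text{ for all }i\ne i^*\text{ with }U_i\ne\varnothing\}.$$

The *simulation* treats a query by the first applicable rule:

- **(R1)** If the query is special, $|Z(U_{i^*})|=1$, and all other families are empty, answer yes.
- **(R2)** If the query is special and $W\cap S\ne\varnothing$, call it *critical* and stop.
- **(R3)** Otherwise, answer as if the special keys accepted no family.

It also records an *alarm*, without affecting the run, whenever $U_{i^*}$ is wide and the mask of a special key fits it.

Run the real experiment and the simulation with the same random choices. If the real run is not bad and there is no alarm, the two agree until the simulation stops. To see this, consider the first query at which they could differ. Rule (R1) is correct because a training solution is accepted by its owner. For (R3), the special keys are irrelevant if $U_{i^*}$ is empty. If $U_{i^*}$ is wide, neither accepts it, since there is no alarm. If it is narrow and the query is not special, $Z(U_{i^*})$ contains a training solution that neither accepts. If the query is special, then $W\cap S=\varnothing$, so both indices in $S$ fail in other blocks.

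The simulation uses the special secrets only through their LWE oracles. Replace these two oracles by uniform ones, and call the result the *ideal simulation*. By two applications of Assumption 1, this changes the probability of any event that the simulation can feasibly test by a negligible amount.

In the ideal simulation, all solutions tagged with special keys are plain. Consequently, the run is independent of the special masks and of $y^*$. It is also independent of which of the two special keys owns each special solution. In particular, Lemma 2(b) bounds the probability of an alarm by $2Q\theta$. An alarm therefore has probability $O(\xi)$ in the simulation too.

*Step 3: half of the critical queries are mismatched.* Call a critical query *mismatched* in either of two cases:

- $|Z(U_{i^*})|\ge2$, and its lexicographically first two members have different owners;
- $|Z(U_{i^*})|=1$, and $W$ contains the index of the special key that does not own its member.

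Given the run of the ideal simulation, the owners of distinct special solutions are independent fair choices. So the query at which it stops is mismatched with conditional probability at least $1/2$. Transferring this to the simulation gives
$$\Pr(\text{stop})\le2\Pr(\text{stop at a mismatched query})+\mathrm{negl}. \tag{3}$$

*Step 4: mismatched queries are rare.* Fix a real run that is not bad, and one of its queries. We claim that it is critical and mismatched for at most $2|\Lambda|$ choices of $(i^*,S)$.

If the query has only one nonempty family, this family determines $i^*$. Since (R1) does not apply, $|Z(U_{i^*})|\ge2$, and the owners of its first two members determine $S$.

Suppose that at least two families are nonempty. In both cases of a mismatch, there is $j\in S\cap W$ such that $\kappa_{i^*j}$ does not accept $U_{i^*}$. This $j$ determines $i^*$, as the only block $i$ in which $\kappa_{ij}$ fails to accept a nonempty $U_i$. Together with the owners of the members of $Z(U_{i^*})$, it also determines $S$. Moreover, $\kappa_{ij}$ accepts $U_i$ for at least one of the first two nonempty families. As the run is not bad, there are fewer than $2|\Lambda|$ such $j$. This proves the claim.

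There are $tu(u-1)/2$ equally likely choices of $(i^*,S)$. By the claim, Step 2 and (3),
$$\Pr(\text{stop})\le\frac{8Q|\Lambda|}{tu(u-1)}+O(\xi).$$

Finally, the ideal simulation finishes with a correct guess with probability at most $1/2$. The same holds for the simulation, up to a negligible term. Adding the probabilities of a stop, a bad run and an alarm gives the bound for the real experiment. □

### 4.2. The Lower Bound

**Theorem 1.** *Suppose that Assumption 1 holds, and let $0<\eta<1$. Consider any polynomial-time PAC learner for implication theories with $\epsilon=\delta=1/4$ that uses the sampling oracle and membership, implication and closure queries. For all sufficiently large $m$ and all $n$ with $m^\eta\le n\le m$, it needs more than $m^{2-\eta}n$ queries on targets of size $(m,n)$.*

*Proof.* Suppose that $Q=\lfloor m^{2-\eta}n\rfloor$ queries suffice for infinitely many such pairs $(m,n)$. Let $N=m^{O(1)}$ bound the running time. Put $g=\lceil28/\eta\rceil$, and let $d$ be the largest power of two with $d^{gd}\le m$. Then $m=d^{\Theta(d)}$, so the learner is feasible. Moreover,
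$$|E|\le m^{\eta/4},\qquad L=2^{O(d)}=m^{o(1)} .$$
By taking $q$ above a sufficiently large fixed power of $d$, we can make $\theta$ smaller than any fixed power of $1/m$, and these estimates remain true. Set
$$u=\Big\lfloor\frac m{2|E|}\Big\rfloor,\qquad t=\Big\lfloor\frac n{2L}\Big\rfloor .$$
After padding $M$ with unused attributes, $\mathcal L$ defines a target of size $(m,n)$. We fix the exponent of $q$ so that $\xi=o(1)$.

Represent an example $(i,z,y)$ by the attribute set
$$X(i,z)=M\setminus\big(\{\star\}\cup(\{i\}\times U(z))\big).$$
Once all keys, including the signing key, are fixed, these sets are independent draws from a distribution $\mathcal D$. The set $X(i,z)$ respects the public implications, and it is non-closed exactly when some key of block $i$ accepts $z$. By the estimate for the first bad event, with probability $1-o(1)$ this is equivalent to $y=1$ for all training examples and for the test example.

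We can therefore run the learner in the experiment of Proposition 1, cutting it off if it exceeds its time or query bound. Its hypothesis predicts $y^*$ with probability at least $9/16-o(1)$. But
$$\frac{Q|\Lambda|}{tu(u-1)}\le m^{-\eta/2+o(1)},$$
so Proposition 1 bounds this probability by $1/2+o(1)$, a contradiction. □

### 4.3. Can Equivalence Queries Help?

**Corollary 1.** *Under Assumption 1, the bound of Theorem 1 holds for every polynomial-time exact learner, even if equivalence queries are free of charge and may be arbitrary circuits.*

*Proof.* Replace each equivalence query by polynomially many calls to the sampling oracle, as in [3] or [5, Theorem 1]. The result is a polynomial-time PAC learner that makes no additional membership, implication or closure queries. □

## 5. Strong Approximation of Implication Bases

The distribution in Theorem 1 was chosen for the proof. We now turn to the two distributions considered in [5].

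### 5.1. The Frequency Distribution

**Theorem 2.** *Under Assumption 1, the bound of Theorem 1 holds for every polynomial-time algorithm that outputs, with probability at least $7/8$, a $1/8$-strong approximation under the frequency distribution. This is so even if samples from that distribution, together with their closures, are free of charge.*

*Proof.* Use the construction of Theorem 1 with $t=\lfloor n/(4d^2L)\rfloor$. Replace every block attribute by $d^2$ clones, each of which implies all the others. After padding, the target still has size $(m,n)$, and a closure still costs one firing query. Let $\hat X$ be the set obtained from $X$ by cloning.

Form a context with one object for each model of the theory. For each $X$ in the support of $\mathcal D$, add $\lfloor F\,\mathcal D(X)\,2^{-|\hat X''|}\rfloor$ further objects with intent $\hat X''$, where $F$ is a large number. This does not change the closure operator.

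The frequency distribution amounts to choosing an object $o$ with probability proportional to $2^{|\{o\}'|}$ and then a uniform subset of its intent. For large enough $F$, it is thus negligibly close to the following distribution: draw $X\sim\mathcal D$, and then a uniform subset $A\subseteq\hat X''$.

Except with probability $n2^{-d^2}$, the set $A$ contains a clone of every block attribute of $X$. In that case, $A''$ is obtained by completing the clones and adding $\star$ if $X$ is non-closed. Hence samples and their closures can be produced from training examples, without queries.

Let $\mathcal H$ be the output of the algorithm. Given a test set $X$, draw a uniform $A\subseteq\hat X$, and guess $y^*=1$ if $\star\in\mathcal H(A)$. Since $\hat X''\subseteq\hat X\cup\{\star\}$, each $A$ is at most twice as likely as under the distribution just described. The guess is therefore wrong with probability at most $1/8+2/8+o(1)$. With at most $m^{2-\eta}n$ queries, this contradicts Proposition 1 as before. □

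### 5.2. The Uniform Distribution

Under the uniform distribution, the learner can generate examples itself, so no secret signer is available. We put an obfuscated example generator into the theory instead.

We use puncturable pseudorandom functions, which exist under Assumption 1, and two known consequences of Assumption 2. They apply to circuits padded to a common size, with domains of size $d^{O(d)}$.

- **(O1)** [23] Suppose that an obfuscated circuit calls a puncturable pseudorandom function, whose table is given to the distinguisher. Its values at one or two fixed points can be indistinguishably replaced by truly random ones. The new circuit contains only the punctured key and the hard-wired data that it needs to compute from these values.
- **(O2)** [24] Suppose that two randomized circuits have negligibly close output distributions on every input. Supply their coins by a fresh puncturable pseudorandom function of the input. Their obfuscations are then indistinguishable, even given the two randomized circuits.

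**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $0<\eta<1$. Consider any polynomial-time algorithm that outputs, with probability at least $3/4$, a $1/4$-strong approximation under the uniform distribution. For all sufficiently large $m$, it needs more than $m^{2-\eta}$ queries on targets of size $(m,n)$ for some $n\le m^\eta$.*

*Proof.* Choose $d$ and $u$ as in Theorem 1, and let $t=1$. Let $\mathcal W$ be the set of binary strings of length $2\lambda$ with exactly $\lambda$ ones, where $\lambda=\lceil4\log_2m\rceil$. Then $m^4\le|\mathcal W|\le m^{O(1)}$.

These strings, padded with zeros, will be the valid inputs of $C$, so we may take $c=2$. Write $z(w)$ for the solution corresponding to $w$. Masks read only grid variables, so $h(z(w))$ can be computed from $w$ without reference to $C$.

*Step 1: the generator.* Equip each key with a *public list* of $d^3$ LWE samples for its secret. Let $F_1,F_2,F_3$ be independent puncturable pseudorandom functions. Generate $\kappa_j$ and its public list from the coins $F_2(j)$.

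On input $w$, the program $\Pi$ computes $(y,j)=F_1(w)\in\{0,1\}\times[u]$ and proceeds as follows, with coins $F_3(w)$.

- If $y=0$, it outputs a uniform pair $(a,b)$.
- If $y=1$, it sums a random subset of the public list of $\kappa_j$, as in [25], obtaining $(a,b_0)$. It outputs $(a,\,b_0-h(z(w)))$, using the mask of $\kappa_j$. We call $\kappa_j$ the owner of $z(w)$; it accepts $z(w)$ by the definition of $E$.

Let $C$ check that $w\in\mathcal W$ and evaluate an obfuscation of $\Pi$.

Call the setup *bad* if some $z(w)$ is accepted by a key that is not its owner, or if some $j$ is the second component of $F_1(w)$ for more than a fraction $2/u$ of all $w$. For truly random $F_1,F_2,F_3$, this has probability at most $|\mathcal W|u\theta+\mathrm{negl}$, by the argument of Lemma 2(a) and the Chernoff bound. The event can be feasibly tested from the three tables, so the same bound holds for pseudorandom functions.

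Put $Q=\lceil d^2m^{2-\eta}\rceil=o(u^2)$ and $\zeta=(|\mathcal W|u+Q)\theta+\mathrm{negl}$. Choose $q$ so that $\zeta=o(u^{-2})$. Consider a feasible algorithm that receives $C$, asks at most $Q$ firing queries, and then receives a uniform $w^*\in\mathcal W$. We show that it guesses the first component $y^*$ of $F_1(w^*)$ with probability at most $1/2+o(1)$.

*Step 2: removing two keys.* For each pair $S=\{j_1,j_2\}$, use the simulation (R1)–(R3), regarding all $z(w)$ as training solutions. There are no other solutions. So it agrees with the real run until it stops, unless the setup is bad or there is an alarm. A query is now critical exactly when it is special and $|Z(U_1)|\ge2$.

Let $\Pi_S$ be the program that acts like $\Pi$, except that it outputs a uniform pair whenever $j\in S$. The *ideal simulation* uses $\Pi_S$ in place of $\Pi$, and fresh independent masks for the alarms. It is indistinguishable from the simulation, by the following three changes.

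1. By (O1), make the two special keys truly random, hard-wiring only their masks and public lists.
2. By Assumption 1, replace the two lists by uniform ones.
3. Since $d^3-(\rho+1)d\log_2q=\Omega(d^3)$, the leftover hash lemma applies. For all but a negligible fraction of uniform lists, a random subset sum is negligibly close to uniform. By (O2), pass to $\Pi_S$.

The program $\Pi_S$ does not use the special keys. So Lemma 2(b) again bounds the probability of an alarm by $O(\zeta)$.

*Step 3: stops are rare.* In the ideal simulation, fix $w$. Use (O1) to make $F_1(w)$ truly random, hard-wiring the output of $\Pi_S$ on $w$. The run is then the same for the values $(1,j_1)$ and $(1,j_2)$. If it stops with $z(w)$ first in $Z(U_1)$, exactly one of these values gives a mismatch. Summing over $w$ proves (3).

A query of the real run is mismatched for at most one $S$. Writing $\pi_S$ for the probability that the simulation for $S$ stops, we obtain
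$$\sum_S\pi_S\le2Q+O(u^2\zeta)=2Q+o(1). \tag{4}$$

*Step 4: prediction.* Let $\hat y$ be the guess, and put
$$\Delta_j=\Pr\big(\hat y=1,\ F_1(w^*)=(1,j)\big)-\Pr\big(\hat y=1,\ F_1(w^*)=(0,j)\big).$$
Then $\Pr(\hat y=y^*)\le1/2+\sum_j\Delta_j+\mathrm{negl}$.

Fix $S\ni j$ and pass to the simulation. Discard the runs that stop, and those in which $z(w^*)$ belongs to $Z(U_1)$ for some query. Since $w^*$ is independent of the learning phase, this changes $\Delta_j$ by at most
$$\frac{2\pi_S}{u}+\frac{Qr}{|\mathcal W|}+O(\zeta). \tag{5}$$

Next, pass to the ideal simulation and make $F_1(w^*)$ truly random by (O1). The values $(0,j)$ and $(1,j)$ now give the same program, and the same run until $z(w^*)$ appears in a query. So the remaining difference is zero, and (5) is an upper bound on $\Delta_j$. Averaging over $S\ni j$, summing over $j$, and using (4), we get
$$\sum_j\Delta_j\le\frac{8Q}{u(u-1)}+o(1)=o(1).$$

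*Step 5: placing the generator in the theory.* On $\mathcal W$, an input bit is 0 exactly when at least $\lambda$ of the other bits are 1. Negations can thus be replaced by monotone threshold circuits [26]. Hence there is a monotone circuit of size $2^{O(d)}$, constructible from $C$, that on input $w\in\mathcal W$ decides for every $\alpha\in\Lambda$ whether $\alpha\notin U(z(w))$.

Extend $\mathcal L$ by attributes for the inputs and gates of this circuit, and by implications that evaluate the gates forwards. Let each output gate imply its attribute $\alpha$. Take $d^2$ disjoint copies of the resulting theory, all with the same keys. Finally, replace every attribute other than an input, wherever it occurs, by a *bundle* of $d^2$ attributes.

The resulting target has $2^{O(d)}\le m^\eta$ attributes. It has at most $d^2(u|E|+2^{O(d)})$ implications. We now divide $u$ by $d^2$, rounding down, so that this number is at most $m$. Steps 1–4 used only $u\le m$ and $Q=o(u^2)$, which remain true. A closure costs at most $d^2$ firing queries, so $m^{2-\eta}$ queries cost at most $Q$.

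With probability $1-o(1)$, a uniform attribute set $A$ contains no complete bundle. Also, the input bits of each copy lie in $\mathcal W$ with probability at least $1/(2\lambda+1)$, so with probability $1-o(1)$ this happens in some copy. Replace the input bits of the first such copy by $w^*$. The set $A$ remains uniform.

Apart from these exceptions and a bad setup, $A''$ contains the bundle of $\star$ in that copy exactly when $y^*=1$. An algorithm as in the theorem, making at most $m^{2-\eta}$ queries, would therefore let us guess $y^*$ with probability at least $9/16-o(1)$. This contradicts Step 4. □

As $\eta$ is arbitrary, Theorem 3 excludes every query bound of the form $m^{2-\gamma}\,\mathrm{poly}(n)$ with $\gamma>0$. With unlimited time, by contrast, the counting argument of [6] gives a strong approximation from $O(mn)$ random closures, that is, from $O(mn^2)$ implication queries.

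## 6. Summary and Outlook

Under Assumption 1, settling for approximation does not lower the exponents in the query complexity of efficiently learning implication theories. For $m^\eta\le n\le m$, the $O(m^2n)$ membership queries of Horn1 are optimal up to an arbitrarily small power of $m$. Neither more examples, nor richer hypotheses, nor closure queries change this. In particular, the caching techniques suggested in [5] may help in practice, but they cannot remove the quadratic term in the worst case of any of the three problems treated here.

Our results leave several cases uncovered. They do not apply to ordinary, as opposed to strong, Horn approximation under the uniform distribution. For implication queries, they determine the exponent of $m$, but they are a factor of $n$ below the cost of simulating Horn1 as in [5]. The hard contexts are also very large, so the results concern exploration with an expert rather than computation from an explicit table. It would be interesting to prove Theorem 3 without obfuscation, and to replace Module-LWE by unstructured LWE.
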